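# A Primal-Dual Proximal Algorithm Using $\tilde O(\varepsilon^{-2/3})$ Subproblems for Monotone Variational Inequalities with Nonlinear Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iwaoka, Fukushima and Ibaraki proved the convergence of a decomposition method for monotone variational inequalities, assuming globally Lipschitz constraints and a small proximal parameter. Later methods of this kind have error $O(1/n)$ after $n$ subproblems. We give a method that solves the same subproblems and reduces both the gap and the largest constraint violation at the rate $n^{-3/2}$, up to logarithmic factors. The constraints may be arbitrary continuously differentiable convex functions. We assume that a Karush-Kuhn-Tucker point exists and that bounds for the constraint gradients on balls are known. The iterates converge to a Karush-Kuhn-Tucker point. The estimate involves the $\ell_1$-norm of a multiplier and otherwise depends only logarithmically on the number of constraints. Only subproblems and constraint evaluations are counted. The remaining work, which includes Gaussian integrals, is assumed exact.

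**Key Words:** Variational inequality problem, proximal decomposition, nonlinear convex constraints, rate of convergence, traffic assignment.

## 1. Introduction

Let $F:R^N\to R^N$ be continuous and monotone. We study the problem

$$\text{[VI]}\qquad \text{Find } x^*\in X \text{ such that } \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X,$$

where $X=\{x\in S\mid g(x)\le0,\ h(x)=0\}$. Here $g:R^N\to R^M$ has continuously differentiable convex components, $h:R^N\to R^P$ is affine, and $S$ is nonempty, closed and convex. A *KKT point* is a triple $(x,\lambda,\pi)$ such that

$$0\in F(x)+\nabla g(x)\lambda+\nabla h(x)\pi+N_S(x),\qquad x\in X,\quad \lambda\ge0,\quad\langle\lambda,g(x)\rangle=0,$$

where $N_S$ is the normal cone. Its first component solves VI.

Iwaoka, Fukushima and Ibaraki [6] implement the primal-dual proximal point algorithm [15] by alternating multiplier updates with subproblems of the form

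$$0\in F(z)+\nabla g(z)\lambda+\nabla h(z)\pi+N_S(z)+\frac1c(z-x).\tag{1.1}$$

The unknown is $z$, while $x$, $\lambda\ge0$, $\pi$ and $c>0$ are given. For separable data, (1.1) splits into independent blocks. The main result of [6], its Theorem 2, gives convergence to a KKT point when one exists. It requires that $g$ have a global Lipschitz constant $L_g$, that $c<(L_g^2+\|\nabla h\|^2)^{-1/2}$, and that the inner tolerances be summable. It gives no rate.

Related decomposition methods without an inner loop are due to Chen and Teboulle [3], Tseng [17] and Solodov [16]. Rates of order $1/n$ were proved by Monteiro and Svaiter [11] for block decomposition of monotone inclusions, and by Yu and Neely [19] for convex programs with Lipschitz constraints and subproblems (1.1). Methods using gradient steps have the same order [4, 12]; see [18] for recent parameter-free work. The order $1/n$ is optimal for first-order methods in terms of the spectral norm of the constraint matrix and the Euclidean norm of the multiplier [14]. Cutting-plane methods converge geometrically [13], but their cost grows at least linearly with the dimension of the multiplier.

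Suppose instead that each constraint has a bounded gradient and that the multiplier is measured in the $\ell_1$-norm. For bilinear games with these norms, Karmarkar, O'Carroll and Sidford [7] recently obtained the rate $\tilde O(n^{-3/2})$, matching a lower bound of Kornowski and Shamir [8]. Their setting corresponds to $F=0$ and linear $g$, and their method learns the fixed matrix of the game. A nonlinear $g$ has no such matrix, and its Jacobian may change completely between consecutive iterates. For this case we know of no bound better than $1/n$ without further regularity or a polynomial dependence on the number of constraints.

We prove that the exponent $3/2$ holds for general convex constraints and general monotone $F$. Put $m=1+M+2P$. Let $\bar\rho$ be four times the larger of $\|x^*-x^{(0)}\|$ and $\|\lambda^*\|_1+\|\pi^*\|_1$ for some KKT point, or an arbitrary initial guess $\rho_0$ if that is larger. Let $\bar L$ be the supplied bound on the norm of each constraint gradient within distance $3\bar\rho$ of $x^{(0)}$. After $O(n(1+\log(\bar\rho/\rho_0)))$ subproblems (1.1), our iterate has largest constraint violation and restricted gap

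$$O\Big(\bar L\bar\rho\,\frac{\log^{5/2}(mn)}{n^{3/2}}\Big)\qquad\text{and}\qquad O\Big(\bar L\bar\rho^2\,\frac{\log^{5/2}(mn)}{n^{3/2}}\Big),$$

respectively. The whole primal-dual sequence converges to a KKT point. No global Lipschitz condition is needed, and no modulus of continuity of $F$ or $\nabla g$ enters the bound. The method is a new algorithm, not a new analysis of the algorithm of [6].

The main idea is to fit a linear model to the observed differences of constraint values. Compared with a tangent plane of $g$, these data contain errors, and the errors are differences of *nonnegative* linearization remainders. The same remainders appear as slack in the inequalities supplied by (1.1). We construct a potential in which this slack pays for the squared errors of the fit.

Several ingredients are borrowed. Learning a matrix in entropic local norms is central to [7]. Our centers are variants of the Steiner point, and the bound on their movement follows the truncation argument used in chasing nested convex bodies [2]. Centers with small movement have recently improved oracle bounds in fixed mismatched norms [9, 10]. We also use recursive least squares, a second-order correction of exponential weights [5], accuracy certificates [13], and regularization about a fixed point [1].

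Section 2 states the algorithm, and Section 3 proves its convergence and rate. Section 4 treats traffic assignment with nonlinear side constraints. Section 5 gives concluding remarks.

## 2. Algorithm

We first state an inner procedure for normalized data $(\Psi,G,Z)$. Here $Z\subset R^{N'}$ is nonempty, closed and convex, and $\Psi:R^{N'}\to R^{N'}$ is continuous and monotone. The mapping $G:R^{N'}\to R^m$ has continuously differentiable convex components satisfying

$$\|\nabla G_i(v)\|\le1\quad\text{for all } i \text{ and all } v\in\mathbb B:=\{v\mid\|v\|\le3\}.\tag{2.1}$$

For a power of two $n\ge64$, let $W=\{1,2,4,\dots,n\}$ and $\mathcal I=\{1,\dots,m\}\times W$. Define

$$\tau=\frac{82(7+\ln|\mathcal I|)}{n},\qquad t=30000\sqrt{\ln n},\qquad\gamma=\frac1{t\sqrt\tau},\qquad\epsilon=520\,t\,\tau^{3/2}.\tag{2.2}$$

The index $\alpha=(i,w)$ is a copy of constraint $i$ whose linear model tolerates a total squared error $w$. Let $\Delta_m$ and $\Delta$ be the probability simplices in $R^m$ and $R^{\mathcal I}$. A vector of constraint values is extended to $\mathcal I$ by copying. A vector in $\Delta$ acts as a multiplier in $\Delta_m$ by summing over $w$. We write $\mathrm{KL}(p\|\nu)=\sum_\alpha p_\alpha\ln(p_\alpha/\nu_\alpha)$. Scalar functions of vectors are taken componentwise.

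A *sweep* at $(y,\mu)\in\mathbb B\times\Delta$ finds the unique $z\in Z$ such that

$$f:=\frac1\gamma(y-z)\in\Psi(z)+\nabla G(z)\mu+N_Z(z).\tag{2.3}$$

It returns $z$, $f$, the distance $d=\|z-y\|$, and the clipped values $b_i=\min\{G_i(z),G_i(y)+d\}$. Convexity and (2.1) give

$$b\le G(z),\qquad|b_i-G_i(y)|\le d.\tag{2.4}$$

The procedure maintains a set $C$, a function $\Omega$, a matrix $A$ of fitted gradients and a matrix $B$ of fitting residuals. The rows of these matrices are denoted by $A_\alpha$ and $B_\alpha$, $\alpha\in\mathcal I$. An index $\alpha=(i,w)$ is *live* if $\|B_\alpha\|^2\le2w$.

**Procedure CSP$(\Psi,G,Z;n)$.**

**Input:** data satisfying (2.1), and a power of two $n\ge64$ with $\tau\le1/32$.

**Output:** a pair $(\hat z,\hat\mu)\in Z\times\Delta_m$.

**Step 1:** Set $l:=1$, $C:=\mathbb B\times\Delta$ and $\Omega(v,p):=\frac12\|v\|^2+\sum_\alpha p_\alpha\ln p_\alpha$. Set $A:=0$ and $\Sigma_w:=I/w$ for $w\in W$. Let $B$ have no columns.

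**Step 2:** Let $(v(\xi),p(\xi))$ minimize $\Omega(v,p)-\langle B\xi,p\rangle$ over $C$. Set $(y,\nu):=\mathbb E(v(\xi),p(\xi))$, where $\xi$ is a standard Gaussian vector.

**Step 3:** Write $\nu=\nu'+\nu''$ with $\nu',\nu''\ge0$, where $\nu'$ has mass $4\tau$ and $G_\alpha(y)\le G_{\alpha'}(y)$ whenever $\nu'_\alpha>0$ and $\nu''_{\alpha'}>0$. Set $\mu^0:=\nu''/(1-4\tau)$. Obtain $(z^0,f^0,d_0,b^0)$ by a sweep at $(y,\mu^0)$.

**Step 4:** Define
$$V(p):=\mathrm{KL}(p\|\nu)+\frac1t\|A^T(p-\nu)\|,$$
and let $\mu(\beta)$ maximize $\langle b^0,p\rangle-\beta V(p)$ over $\Delta$. Take the least $\beta\ge1/\gamma$ with $V(\mu(\beta))\le\tau$, and set $\mu^1:=\mu(\beta)$. Obtain $(z^1,f^1,d_1,b^1)$ by a sweep at $(y,\mu^1)$.

**Step 5:** Set
$$\omega:=t(d_0+d_1)+\frac\beta8,\qquad u:=\frac{z^1-z^0}\omega,\qquad\delta:=\frac{b^1-b^0}\omega-Au.$$
For each $w\in W$ and each $\alpha=(i,w)$, set
$$\sigma_w:=\sqrt{1+u^T\Sigma_wu},\qquad q_w:=\Sigma_wu/\sigma_w,\qquad r_\alpha:=\delta_\alpha/\sigma_w.$$
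Update $A_\alpha:=A_\alpha+r_\alpha q_w$ and $\Sigma_w:=\Sigma_w-q_wq_w^T$. For each $w$, append to $B$ a column with entries $r_{(i,w)}$ in the rows $(i,w)$ and zeros elsewhere.

**Step 6:** Define
$$\Gamma^j(v,p):=\langle f^j,z^j-v\rangle+\langle b^j,p-\mu^j\rangle\quad(j=0,1),\qquad\Gamma:=\Gamma^1+\tfrac1{20}\Gamma^0.$$
Add $2\langle r^2,p\rangle-\Gamma(v,p)/(120\omega)$ to $\Omega(v,p)$. Keep only those $(v,p)\in C$ for which $\Gamma(v,p)\ge\epsilon$ and $p$ is supported on live indices. If $C\ne\emptyset$ and $l<n$, set $l:=l+1$ and go to Step 2.

**Step 7:** Attach the subscript $l$ to the data of iteration $l$. Let $\mathcal L_i$ consist of the affine functions $\varphi$ with $\|\nabla\varphi\|\le1$ and $\varphi(z_l^j)\le b^j_{l,i}$ for all recorded $(l,j)$. Find weights $\theta_l^j\ge0$ of sum one such that
$$\sum_{l,j}\theta_l^j\big[\langle f_l^j,z_l^j-v\rangle+\varphi(z_l^j)-\langle\mu_l^j,b_l^j\rangle\big]\le\epsilon\quad\text{for all }v\in\mathbb B,\ \varphi\in\textstyle\bigcup_i\mathcal L_i.\tag{2.5}$$
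Return $(\hat z,\hat\mu):=\sum_{l,j}\theta_l^j(z_l^j,\mu_l^j)$.

The procedure is deterministic and makes at most $2n$ sweeps and $3n$ evaluations of $G$. The weights in Step 7 depend only on the recorded data, and Theorem 1 shows that they exist.

In Step 4, $V$ is continuous and strictly convex on the face of $\Delta$ determined by the support of $\nu$, and infinite elsewhere. Hence $\mu(\beta)$ is continuous in $\beta$, and $V(\mu(\beta))\to0$ as $\beta\to\infty$. Thus $\beta$ exists, and $V(\mu^1)=\tau$ unless $\beta=1/\gamma$. It follows that

$$\beta V(\mu^1)\ge\beta\tau-\frac\tau\gamma,\qquad\langle b^0,p-\mu^1\rangle\le\beta\big(V(p)-V(\mu^1)\big)\quad(p\in\Delta).\tag{2.6}$$

We now return to VI. Let $\tilde g=(0,g,h,-h)$, which has $m=1+M+2P$ convex components. Fix any starting point $x^{(0)}$. We assume that a positive nondecreasing function $L(\cdot)$ is available with

$$\|\nabla\tilde g_i(x)\|\le L(\rho)\quad\text{for all } i\text{ whenever }\|x-x^{(0)}\|\le3\rho.\tag{2.7}$$

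Such a function always exists. Under the hypotheses of [6], the constant $\max\{L_g,\|\nabla h\|\}$ will do.

For $\rho>0$ and $L=L(\rho)$, define the scaled data

$$\bar F(x)=\frac{F(x^{(0)}+\rho x)}{2L\rho},\qquad\bar g(x)=\frac{\tilde g(x^{(0)}+\rho x)}{2L\rho},\qquad\bar S=\frac{S-x^{(0)}}\rho.$$

With $\kappa=\epsilon\sqrt{\ln n}$ and an auxiliary variable $s\in R^m$, put

$$\Psi(x,s)=(\bar F(x)+\kappa x,\ \kappa s),\qquad G(x,s)=\bar g(x)-\kappa s,\qquad Z=\bar S\times R^m.\tag{2.8}$$

The terms in $\kappa$ are a proximal regularization of the primal and dual variables about a fixed center.

Let $n_0\ge64$ be the least power of two such that $\kappa\le1/2$ for all powers of two $n\ge n_0$. It is at most polylogarithmic in $m$. For such $n$ we have $\tau\le1/32$ and $\epsilon\le\kappa/2$, and the data (2.8) satisfy (2.1). Write $n_k=2^kn_0$, and let $\kappa_k$ be the corresponding value of $\kappa$.

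**Algorithm PDPC.**

**Step 1:** Choose $\rho_0>0$. Set $\rho:=\rho_0$ and $k:=1$.

**Step 2:** Run CSP on (2.8) with $n=n_k$, obtaining $\hat z=(\hat x,\hat s)$ and $\hat\mu$.

**Step 3:** If $\|\hat x\|>3/2$ or $\max_i\bar g_i(\hat x)>4\kappa_k$, set $\rho:=2\rho$ and go to Step 2.

**Step 4:** Split $\rho\hat\mu=(\lambda_0,\lambda^{(k)},\pi^+,\pi^-)$ according to the components of $\tilde g$. Set $x^{(k)}:=x^{(0)}+\rho\hat x$ and $\pi^{(k)}:=\pi^+-\pi^-$. Set $k:=k+1$ and go to Step 2.

For the data (2.8), the $s$-part of (2.3) is solved by a formula. The $x$-part is exactly one subproblem (1.1), with $1/c=2L(\kappa+1/\gamma)$. The subproblems therefore decompose whenever those of [6] do.

## 3. Convergence

Propositions 1–3 and Theorem 1 concern procedure CSP with admissible input. We begin with the standard properties of the least squares recursion in Step 5.

**Proposition 1.** *After any number of iterations, the following statements hold.*

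(a) *$\|A^Tp\|\le\sqrt2\,\|B^Tp\|$ for every $p\in R^{\mathcal I}$.*

(b) *$\|A_\alpha\|\le\sqrt2$ for every live index $\alpha$.*

(c) *For every $\alpha=(i,w)$ and every $a\in R^{N'}$,*
$$\|B_\alpha\|^2\le w\|a\|^2+\sum_l\Big(\frac{b^1_{l,i}-b^0_{l,i}}{\omega_l}-\langle a,u_l\rangle\Big)^2.$$

**Proof.** Mark updated quantities by $+$. The Sherman-Morrison formula gives $(\Sigma_w^+)^{-1}=\Sigma_w^{-1}+uu^T$. Thus $\Sigma_w$ stays positive definite, and
$$\sum_lq_{l,w}q_{l,w}^T=I/w-\Sigma_w\preceq I/w.$$
Since $A_\alpha=\sum_lr_{l,\alpha}q_{l,w}$, we obtain $\|A_\alpha\|^2\le\|B_\alpha\|^2/w$, which proves (b). Also $A^T=KB^T$, where $K$ has the columns $q_{l,w}$. Since $KK^T\preceq\sum_wI/w\preceq2I$, (a) follows.

Using $(\Sigma_w^+)^{-1}q_w=\sigma_wu$ and expanding the squares, we find
$$\|a-A_\alpha\|^2_{\Sigma_w^{-1}}+\big(\delta_\alpha-\langle a-A_\alpha,u\rangle\big)^2=\|a-A_\alpha^+\|^2_{(\Sigma_w^+)^{-1}}+r_\alpha^2,$$
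where $\|a\|_\Sigma^2=a^T\Sigma a$. Summation over the iterations proves (c). □

Define the potential $\Phi$ by

$$J(\xi)=\min_{(v,p)\in C}\{\Omega(v,p)-\langle B\xi,p\rangle\},\qquad\Phi=\mathbb EJ(\xi).$$

In the next two propositions we fix an iteration after which $C$ is nonempty. The symbols $A,B,C,\Omega,J,\Phi,y,\nu$ refer to its beginning. The same symbols with $+$ are defined from the updated state. Since $(y^+,\nu^+)\in C^+$, we have $\Gamma(y^+,\nu^+)\ge\epsilon$. Put

$$\eta_-=\frac{\Gamma(y^+,\nu^+)}{120\omega},\qquad\eta_+=\Phi^+-\Phi+\eta_-.$$

**Proposition 2.** *The centers satisfy*

$$\|y^+-y\|^2+\mathrm{KL}(\nu^+\|\nu)+2\langle r^2,\nu^+\rangle\le2\eta_+,\tag{3.1}$$

$$\frac1t\|A^T(\nu^+-\nu)\|\le\sqrt2\,(\eta_++\eta_-)+\frac\tau{24}.\tag{3.2}$$

**Proof.** Let $\zeta=(\zeta_w)$ be the independent Gaussian variables attached to the new columns of $B$, and write $(\zeta r)_{(i,w)}=\zeta_wr_{(i,w)}$. Let $(v,p)$ attain $J(\xi)$ and let $(v^+,p^+)$ attain $J^+(\xi,\zeta)$.

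The function $s\ln s$ has slope $-\infty$ at zero, so $p$ has the largest support among the points of $C$. Since $C^+\subset C$, first-order optimality of $(v,p)$ gives
$$\Omega(v^+,p^+)-\langle B\xi,p^+\rangle\ge J(\xi)+\tfrac12\|v^+-v\|^2+\mathrm{KL}(p^+\|p).$$
By Step 6,
$$J^+(\xi,\zeta)-J(\xi)+\frac{\Gamma(v^+,p^+)}{120\omega}\ge\tfrac12\|v^+-v\|^2+\mathrm{KL}(p^+\|p)+\langle2r^2-\zeta r,p^+\rangle.\tag{3.3}$$

The Gibbs variational inequality gives
$$\tfrac12\mathrm{KL}(p^+\|p)+\langle r^2-\zeta r,p^+\rangle\ge-\tfrac12\ln\langle e^{2\zeta r-2r^2},p\rangle.$$
The right side has nonnegative expectation in $\zeta$ by Jensen's inequality, because $p$ does not depend on $\zeta$ and each exponential has mean one. Let $H_+(\xi)$ be the expectation in $\zeta$ of the left side of (3.3). Then
$$H_+(\xi)\ge\mathbb E_\zeta\big[\tfrac12\|v^+-v\|^2+\tfrac12\mathrm{KL}(p^+\|p)+\langle r^2,p^+\rangle\big]\ge0.$$
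Since $\Gamma$ is affine, $\mathbb EH_+=\eta_+$. Jensen's inequality and the joint convexity of KL now give (3.1).

Next put $H(\xi)=\mathbb E_\zeta J^+(\xi,\zeta)-J(\xi)$. Then $H=H_+-H_-$, where $H_-=\mathbb E_\zeta\Gamma(v^+,p^+)/(120\omega)$ is nonnegative and has mean $\eta_-$. Hence $\mathbb E|H|\le\eta_++\eta_-$.

The minimizers are unique, so $\nabla H=-B^T(\mathbb E_\zeta p^+-p)$. Both $p$ and $p^+$ are supported on indices that are live at the beginning of the iteration. Thus $\|\nabla H\|\le2\sqrt{2n}$, and the Gaussian Poincaré inequality gives $\operatorname{Var}H\le8n$. Gaussian integration by parts gives
$$B^T(\nu^+-\nu)=-\mathbb E[\xi H].$$

For a unit vector $e$, write $\langle e,\xi\rangle=\xi'+\xi''$, where $\xi'$ is the truncation of $\langle e,\xi\rangle$ to $[-t,t]$. The remainder satisfies $\mathbb E\xi''=0$ and $\mathbb E(\xi'')^2\le e^{-t^2/2}$. Consequently,
$$|\mathbb E[\langle e,\xi\rangle H]|\le t(\eta_++\eta_-)+\sqrt{8n}\,e^{-t^2/4}.$$
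Proposition 1(a) yields (3.2), since $4\sqrt n\,e^{-t^2/4}/t\le1/n\le\tau/24$. □

The next result shows that every iteration makes a fixed amount of progress, however poor the fitted model may be.

**Proposition 3.** *The potential satisfies $\Phi^+\ge\Phi+\tau/82$.*

**Proof.** We bound $\Gamma(y^+,\nu^+)$ from above. Write $V^+=V(\nu^+)$, $V^1=V(\mu^1)\le\tau$ and $Y=\|y^+-y\|$. All probability vectors below are supported on the support of $\nu$, where $\|A_\alpha\|\le\sqrt2$. We restrict all sums to that support.

For $j=0,1$, the definition of $f^j$ gives
$$\langle f^j,z^j-y^+\rangle\le\frac{d_jY-d_j^2}\gamma\le\frac{Y^2-d_j^2}{2\gamma}.\tag{3.4}$$

Consider the multiplier term of $\Gamma^1$. By (2.4) and Step 5,
$$\|u\|\le1/t,\qquad|b_i^1-b_i^0|/\omega\le1/t.\tag{3.5}$$
Hence $|\delta_\alpha|\le1/2$ and $\delta_\alpha^2\le2r_\alpha^2$. For nonnegative numbers $a,a'$, the identity $a-a'=2\sqrt a(\sqrt a-\sqrt{a'})-(\sqrt a-\sqrt{a'})^2$ implies
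$$\delta_\alpha(a-a')\le\delta_\alpha^2a+\tfrac32(\sqrt a-\sqrt{a'})^2.$$
Using the standard inequality $\|\sqrt p-\sqrt\nu\|^2\le\mathrm{KL}(p\|\nu)$, we get
$$\langle\delta,\nu^+-\mu^1\rangle\le2\langle r^2,\nu^+\rangle+3\,\mathrm{KL}(\nu^+\|\nu)+3\,\mathrm{KL}(\mu^1\|\nu).$$
Now $b^1=b^0+\omega(Au+\delta)$. Therefore (2.6) and (3.5) give
$$\langle b^1,\nu^+-\mu^1\rangle\le\beta V^+-\beta\tau+\frac\tau\gamma+\omega\big(3V^++3\tau+2\langle r^2,\nu^+\rangle\big).\tag{3.6}$$

For the multiplier term of $\Gamma^0$, we claim that
$$\langle b^0,\nu^+-\mu^0\rangle\le\beta V^++10\beta\tau+3d_0\tau.\tag{3.7}$$
To see this, put $\chi=\ln(\mu^1/\nu)$. The maximizer $\mu^1$ has the same support as $\nu$, and its optimality condition is
$$b^0/\beta=\chi+Ae/t+\text{a constant vector},\qquad\|e\|\le1.\tag{3.8}$$
Let $\psi(s)=se^s-e^s+1\ge0$. Then $\langle\psi(\chi),\nu\rangle=\mathrm{KL}(\mu^1\|\nu)\le\tau$.

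Since $\psi(s)>1/4$ for $s<-1$ and $\nu'$ has mass $4\tau$, some index in the support of $\nu'$ has $\chi_\alpha\ge-1$. Compare any index in the support of $\nu''$ with this one, using Step 3, (2.4) and (3.8). This shows that, on the support of $\nu''$,
$$\chi\ge-1-2d_0/\beta-2\sqrt2/t\ge-2-2d_0/\beta.$$

We use the scalar inequalities
$$e^s-1-s\le(1+\max\{-s,0\})\psi(s),\qquad e^s-1\le\psi(s)+1.$$
For $s\ge0$, the first follows by comparing second derivatives. For $s=-a<0$, it reduces to $1+a+a^2/2\le e^a$. The second follows from $(2-s)e^s\le\exp(1)<3$. Since $\langle e^\chi-1,\nu\rangle=0$, they give
$$-\langle\chi,\nu''\rangle=\langle e^\chi-1-\chi,\nu''\rangle+\langle e^\chi-1,\nu'\rangle\le(3+2d_0/\beta)\tau+4\tau.$$
As $1-4\tau\ge7/8$, we obtain $-\langle\chi,\mu^0\rangle\le(8+3d_0/\beta)\tau$.

Finally, $\langle\chi,\mu^1\rangle=\mathrm{KL}(\mu^1\|\nu)$ and $\|A^T(\nu-\mu^0)\|\le\sqrt2\|\nu-\mu^0\|_1\le8\sqrt2\,\tau$. By (3.8),
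$$\langle b^0,\mu^1-\mu^0\rangle\le\beta V^1+10\beta\tau+3d_0\tau.$$
Adding the second inequality of (2.6), with $p=\nu^+$, proves (3.7).

We combine (3.4), (3.6) and (3.7), using
$$1/\gamma\le\beta\le8\omega,\qquad\beta\tau/2=4\omega\tau-4t\tau(d_0+d_1).$$
The result is
$$\begin{aligned}\Gamma(y^+,\nu^+)\le{}&\frac\tau\gamma+\Big(4t\tau d_1-\frac{d_1^2}{2\gamma}\Big)+\Big(5t\tau d_0-\frac{d_0^2}{40\gamma}\Big)\\&+\omega\big(5Y^2+12V^++2\langle r^2,\nu^+\rangle-\tau\big).\end{aligned}$$
Maximizing over $d_0$ and $d_1$ bounds the first three terms by $(1+8+250)t\tau^{3/2}\le\epsilon/2$. By Proposition 2, the last parenthesis is at most $41\eta_++17\eta_--\tau/2$. Since $\epsilon\le\Gamma(y^+,\nu^+)=120\omega\eta_-$, we conclude that
$$60\eta_-\le41\eta_++17\eta_--\tau/2.$$
Thus $41(\eta_+-\eta_-)\ge\tau/2$, which is the assertion. □

We now use convexity to pay for the errors of the linear model.

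**Theorem 1.** *Suppose that (2.1) holds and that $n\ge64$ is a power of two with $\tau\le1/32$. Then the weights in Step 7 exist. For all $v\in Z\cap\mathbb B$, $v'\in\mathbb B$ and $p\in\Delta_m$, the output satisfies*

$$\sum_{l,j}\theta_l^j\langle\Psi(z_l^j),z_l^j-v\rangle+\big\langle p,\,G(v')+\nabla G(v')^T(\hat z-v')\big\rangle-\langle\hat\mu,G(v)\rangle\le\epsilon.\tag{3.9}$$

*In particular, if $Z\subset\mathbb B$, then*

$$\sup_{v\in Z}\Big\{\langle\Psi(v),\hat z-v\rangle+\max_iG_i(\hat z)-\langle\hat\mu,G(v)\rangle\Big\}\le\epsilon=O\Big(\sqrt{\ln n}\,\Big(\frac{\ln(m\ln n)}n\Big)^{3/2}\Big).\tag{3.10}$$

**Proof.** Every tangent function $\varphi$ of $G_i$ at a point of $\mathbb B$ belongs to $\mathcal L_i$. Indeed, $\|\nabla\varphi\|\le1$, and in each sweep $\varphi(z)\le G_i(z)$ and $\varphi(z)\le\varphi(y)+d\le G_i(y)+d$. In particular, the convex sets $\mathcal L_i$ are nonempty.

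Suppose that some $v\in\mathbb B$, $p\in\Delta_m$ and $\varphi_i\in\mathcal L_i$ satisfy
$$\langle f_l^j,z_l^j-v\rangle+\sum_ip_i\varphi_i(z_l^j)-\langle\mu_l^j,b_l^j\rangle\ge\epsilon\quad\text{for all recorded }(l,j).\tag{3.11}$$
We derive a contradiction. Put $D^j_{l,i}=b^j_{l,i}-\varphi_i(z_l^j)\ge0$. Then
$$\Gamma_l(v,p)\ge\epsilon+\tfrac1{20}\langle p,D_l^0+D_l^1\rangle.\tag{3.12}$$

The error made by the vector $\nabla\varphi_i$ on the data of iteration $l$ is
$$\frac{b^1_{l,i}-b^0_{l,i}}{\omega_l}-\langle\nabla\varphi_i,u_l\rangle=\frac{D^1_{l,i}-D^0_{l,i}}{\omega_l}.$$
Its absolute value is at most $2/t$ by (3.5). It is also at most $(D^0_{l,i}+D^1_{l,i})/\omega_l$. The sum $E_i$ of the squares of these errors therefore satisfies
$$E_i\le n,\qquad E_i\le\frac2t\sum_l\frac{D^0_{l,i}+D^1_{l,i}}{\omega_l}.\tag{3.13}$$

Let $w_i$ be the least element of $W$ with $w_i\ge E_i$, so that $w_i\le1+2E_i$. Proposition 1(c) shows that throughout the procedure
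$$\|B_{(i,w_i)}\|^2\le w_i+E_i\le\min\{2w_i,\ 1+3E_i\}.$$
Hence $(i,w_i)$ remains live.

Let $p'\in\Delta$ put mass $p_i$ on $(i,w_i)$. By (3.12), the point $(v,p')$ is never removed from $C$. The procedure thus completes $n$ iterations with $C\ne\emptyset$. Since $\mathbb E\langle B\xi,p'\rangle=0$, the final potential satisfies
$$\begin{aligned}\Phi\le\Omega(v,p')&\le\frac92+2\sum_ip_i(1+3E_i)-\sum_l\frac{\Gamma_l(v,p)}{120\omega_l}\\&\le\frac{13}2+\Big(\frac{12}t-\frac1{2400}\Big)\sum_l\frac{\langle p,D_l^0+D_l^1\rangle}{\omega_l}\le\frac{13}2.\end{aligned}$$
Here we used (3.12), (3.13) and $t\ge28800$. On the other hand, the initial potential is $-\ln|\mathcal I|$, so Proposition 3 gives $\Phi\ge-\ln|\mathcal I|+n\tau/82=7$. Thus (3.11) is impossible.

The functions $\sum_ip_i\varphi_i$ form the convex hull of $\bigcup_i\mathcal L_i$. The vectors of left sides in (3.11), indexed by $(l,j)$, therefore form a convex set. This set misses the orthant in which all coordinates are at least $\epsilon$. A separating hyperplane has a nonzero nonnegative normal, and normalizing it gives weights satisfying (2.5).

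For $v\in Z$, (2.3), convexity and (2.4) imply that in each sweep
$$\langle f,z-v\rangle-\langle\mu,b\rangle\ge\langle\Psi(z),z-v\rangle-\langle\mu,G(v)\rangle.$$
Insert this in (2.5), take for $\varphi$ the tangent of $G_i$ at $v'$, and average with the weights $p_i$. This proves (3.9). If $Z\subset\mathbb B$, take $v'=\hat z$ and use the monotonicity of $\Psi$ to obtain (3.10). □

**Remark.** Let $\Psi=0$, let $Z$ be the unit ball, and let $G$ be linear. Each sweep then takes a bounded number of matrix-vector products, and (3.10) is the duality gap of a matrix game between the ball and the simplex. For matrices with rows of norm at most one, deterministic methods need $\tilde\Omega(\varepsilon^{-2/3})$ such products to reach gap $\varepsilon$ in the worst case ([8]; see also [7, Section 1]). Hence the exponent $3/2$ in (3.10) cannot be increased for deterministic methods with this access to the data and logarithmic dependence on the dimensions.

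We can now prove the main result.

**Theorem 2.** *Suppose that VI has a KKT point $(x^*,\lambda^*,\pi^*)$ and that $L(\cdot)$ satisfies (2.7). For arbitrary $x^{(0)}$ and $\rho_0>0$, put*

$$\rho^*=\max\{\|x^*-x^{(0)}\|,\ \|\lambda^*\|_1+\|\pi^*\|_1\},\qquad\bar\rho=\max\{\rho_0,4\rho^*\},\qquad\bar L=L(\bar\rho).$$

*Then algorithm PDPC has the following properties.*

(a) *The $k$th iterate is obtained after at most $(4+2\log_2(\bar\rho/\rho_0))\,n_k$ subproblems (1.1).*

(b) *For every $k\ge1$, we have $x^{(k)}\in S$, $\lambda^{(k)}\ge0$, $\|x^{(k)}-x^{(0)}\|\le3\bar\rho/2$, and*
$$g_i(x^{(k)})\le8\bar L\bar\rho\,\kappa_k,\qquad|h_j(x^{(k)})|\le8\bar L\bar\rho\,\kappa_k\quad\text{for all }i,j.$$
*For every $x\in S$,*
$$\langle F(x),x^{(k)}-x\rangle-\langle\lambda^{(k)},g(x)\rangle-\langle\pi^{(k)},h(x)\rangle\le4\bar L\bar\rho\,\kappa_k\max\{\bar\rho,\ 2\|x-x^{(k)}\|\}.$$
*For $x\in X$, the multiplier terms may be omitted. Here $\kappa_k=O(n_k^{-3/2}\ln^{5/2}(mn_k))$, with an absolute constant.*

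(c) *The sequence $\{(x^{(k)},\lambda^{(k)},\pi^{(k)})\}$ converges to a KKT point of VI.*

**Proof.** In this proof $x$ denotes the scaled variable. Consider one execution of Step 2. Write $\hat U=(\hat x,\hat\mu)$, and for $U=(x,p)\in\bar S\times\Delta_m$ put
$$\mathcal G(\hat U,U)=\langle\bar F(x),\hat x-x\rangle+\langle p,\bar g(\hat x)\rangle-\langle\hat\mu,\bar g(x)\rangle.$$

Let $\|x\|\le2$ and $\|x'\|\le3$. Apply (3.9) with $v=(x,s)$, $s=2\hat\mu-p$ and $v'=(x',0)$. This is allowed because $\|s\|^2\le5$. By monotonicity and Jensen's inequality, the sum in (3.9) is at least $\langle\bar F(x),\hat x-x\rangle+\kappa\langle\hat z,\hat z-v\rangle$. The terms containing $s$ or $\hat s$ add up to
$$\kappa\big(\langle\hat s,\hat s-s\rangle-\langle p,\hat s\rangle+\langle\hat\mu,s\rangle\big)=\kappa\|\hat s-\hat\mu\|^2+\kappa\langle\hat\mu,\hat\mu-p\rangle.$$
Therefore
$$\langle\bar F(x),\hat x-x\rangle+\langle p,\bar g(x')+\nabla\bar g(x')^T(\hat x-x')\rangle-\langle\hat\mu,\bar g(x)\rangle+\kappa\langle\hat U,\hat U-U\rangle\le\epsilon.\tag{3.14}$$
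If $\|\hat x\|\le3/2$, we may take $x'=\hat x$. Since $\langle\hat U,\hat U-U\rangle\ge-\|U\|^2/4\ge-5/4$, we then have
$$\mathcal G(\hat U,U)+\kappa\langle\hat U,\hat U-U\rangle\le\epsilon,\qquad\mathcal G(\hat U,U)\le2\kappa\qquad(\|x\|\le2).\tag{3.15}$$

Call $U=(x,p)\in\bar S\times\Delta_m$ a *scaled KKT point* if
$$0\in\bar F(x)+\nabla\bar g(x)p+N_{\bar S}(x),\qquad\bar g(x)\le0,\qquad\langle p,\bar g(x)\rangle=0.$$
For such a point, the first three terms of (3.14) with $x'=x$ have a nonnegative sum. By convexity, $\mathcal G(\hat U,U)\ge0$ as well.

To prove (a), suppose that $\rho\ge2\rho^*$. Splitting $\pi^*$ into its positive and negative parts gives a scaled KKT point $U^*=(\bar x,p^*)$ with $\|\bar x\|\le1/2$ and $p_1^*\ge1/2$. Here the index $1$ belongs to the zero constraint. By (3.14),
$$\langle\hat U,\hat U-U^*\rangle\le\epsilon/\kappa\le1/2.$$
Since $\|U^*\|\le\sqrt5/2$, this forces $\|\hat U\|\le3/2$.

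Now move mass $1/2$ in $p^*$ from index $1$ to any index $i$. By (3.15),
$$\tfrac12\bar g_i(\hat x)\le\mathcal G(\hat U,U^*)+\tfrac12\bar g_i(\hat x)\le2\kappa.$$
Thus Step 3 does not double $\rho$. It follows that $\rho\le\bar\rho$ always and that there are at most $\log_2(\bar\rho/\rho_0)$ doublings. Up to the $k$th iterate, each rejected run uses at most $2n_k$ subproblems. The accepted runs use at most $4n_k$ in total. This proves (a).

The bounds on distance and constraint violation in (b) follow from Step 3. For the gap bound, consider an accepted run and any $U=(x,p)\in\bar S\times\Delta_m$. Put
$$\vartheta=1/\max\{1,2\|x-\hat x\|\},\qquad U_\vartheta=\hat U+\vartheta(U-\hat U).$$
The primal part of $U_\vartheta$ has norm at most $2$. Monotonicity of $\bar F$ and convexity of $\bar g$ give $\mathcal G(\hat U,U_\vartheta)\ge\vartheta\,\mathcal G(\hat U,U)$. Hence (3.15) implies
$$\mathcal G(\hat U,U)\le2\kappa\max\{1,2\|x-\hat x\|\}.\tag{3.16}$$
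Concentrate $p$ on the zero constraint and multiply by $2L\rho^2$. This proves (b).

For (c), discard finitely many iterates so that $\rho$ is constant. The accepted points $\hat U_k$ are bounded. Let $U^\infty=(x^\infty,p^\infty)$ be a cluster point. Since $\kappa_k\to0$, Step 3 and (3.16) give
$$\bar g(x^\infty)\le0,\qquad\mathcal G(U^\infty,U)\le0\quad\text{for all }U\in\bar S\times\Delta_m.$$
Taking $x=x^\infty$ and concentrating $p$ on the zero constraint gives $\langle p^\infty,\bar g(x^\infty)\rangle=0$. Next take $p=p^\infty$ and $x=x^\infty+\vartheta(x'-x^\infty)$ with $x'\in\bar S$. Dividing by $\vartheta$ and letting $\vartheta\downarrow0$, we obtain
$$\langle\bar F(x^\infty)+\nabla\bar g(x^\infty)p^\infty,\ x'-x^\infty\rangle\ge0.$$
Every cluster point is therefore a scaled KKT point, with primal norm at most $3/2$.

If $U'$ and $U''$ are cluster points, (3.15) now gives
$$\langle\hat U_k,\hat U_k-U''\rangle\le1/\sqrt{\ln n_k}.$$
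Passing to the limit along a subsequence, we get $\langle U',U'-U''\rangle\le0$. Adding the same inequality with $U'$ and $U''$ interchanged shows that $U'=U''$. Hence $\{\hat U_k\}$ converges, and undoing the scaling proves (c). □

## 4. An Application to Traffic Assignment Problems

Consider the traffic model of [6, Section 4] on a network with arc set $\mathcal A$. Commodity $q=1,\dots,Q$ has a flow $x_q$ in a polyhedron $S_q$. The total flow $x_0$ has a continuous monotone travel cost $F_0(x_0)$. We add $M$ convex side constraints, such as limits on emissions in different districts. The data are

$$F(x)=(F_0(x_0),0,\dots,0),\qquad S=R^{|\mathcal A|}\times S_1\times\dots\times S_Q,$$

$$h(x)=x_0-\sum_{q=1}^Qx_q,\qquad g(x)=\sum_{q=0}^Qg^q(x_q),$$

where each $g^q$ has continuously differentiable convex components.

Subproblem (1.1) splits into the strongly monotone equation

$$F_0(z_0)+\nabla g^0(z_0)\lambda+\pi+\frac1c(z_0-x_0)=0$$

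and $Q$ independent convex flow problems

$$\min_{z_q\in S_q}\ \langle\lambda,g^q(z_q)\rangle-\langle\pi,z_q\rangle+\frac1{2c}\|z_q-x_q\|^2.$$

Each component of $h$ has a gradient of norm $\sqrt{Q+1}$. We may thus take for $L(\rho)$ the larger of $\sqrt{Q+1}$ and a bound for the gradients of the side constraints on the ball in (2.7).

If a KKT point exists, Theorem 2 applies with $m=1+M+2|\mathcal A|$. The flows and multipliers converge. The equilibrium gap and the worst violation of any single constraint decrease as $\tilde O(n^{-3/2})$ in the number $n$ of parallel rounds. Convex quadratic and quartic side constraints are allowed, although they fail the global Lipschitz hypothesis of [6].

## 5. Conclusion

The subproblems of [6] suffice to solve monotone variational inequalities with nonlinear convex constraints at the rate $\tilde O(n^{-3/2})$, with convergent primal and dual iterates. This requires a KKT point and known gradient bounds on balls. For the normalized problem of Theorem 1, the exponent is optimal among deterministic methods already in the bilinear case, so nonlinearity costs at most logarithmic factors there.

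The result concerns the number of subproblems and constraint evaluations. Its constants are large, and we have not bounded the work in Steps 2, 4 and 7 of CSP. The estimate also uses the $\ell_1$-norm of a multiplier, so it need not beat a Euclidean $O(1/n)$ estimate at every $n$. Whether a method with inexpensive multiplier updates can attain the same exponent remains open.

## References

[1] F.E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis* 24 (1967), pp. 82-90.

[2] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li and M. Sellke, "Chasing nested convex bodies nearly optimally," in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[3] G. Chen and M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Mathematical Programming* 64 (1994), pp. 81-101.

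[4] E.Y. Hamedani and N.S. Aybat, "A primal-dual algorithm with line search for general convex-concave saddle point problems," *SIAM Journal on Optimization* 31 (2021), pp. 1299-1329.

[5] E. Hazan and S. Kale, "Extracting certainty from uncertainty: Regret bounded by variation in costs," *Machine Learning* 80 (2010), pp. 165-188.

[6] K. Iwaoka, M. Fukushima and T. Ibaraki, "A primal-dual proximal point algorithm for variational inequality problems," manuscript, February 1994.

[7] I. Karmarkar, L. O'Carroll and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[8] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria," in: *Proceedings of the Conference on Learning Theory*, 2025.

[9] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

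[10] D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates," arXiv:2609.20701, 2026.

[11] R.D.C. Monteiro and B.F. Svaiter, "Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers," *SIAM Journal on Optimization* 23 (2013), pp. 475-507.

[12] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization* 15 (2004), pp. 229-251.

[13] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research* 35 (2010), pp. 52-78.

[14] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming* 185 (2021), pp. 1-35.

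[15] R.T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization* 14 (1976), pp. 877-898.

[16] M.V. Solodov, "A class of decomposition methods for convex optimization and monotone variational inclusions via the hybrid inexact proximal point framework," *Optimization Methods and Software* 19 (2004), pp. 557-575.

[17] P. Tseng, "Alternating projection-proximal methods for convex programming and variational inequalities," *SIAM Journal on Optimization* 7 (1997), pp. 951-965.

[18] Y. Wu, Q. Luo and Y. Ouyang, "Parameter-free first-order method for constrained variational inequalities," arXiv:2611.00229, 2026.

[19] H. Yu and M.J. Neely, "A simple parallel algorithm with an O(1/t) convergence rate for general convex programs," *SIAM Journal on Optimization* 27 (2017), pp. 759-783.
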